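# Identification of Principal Causal Effects Without Principal Ignorability or Auxiliary Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric identification of causal effects within principal strata by means of an auxiliary variable usually rests on one of two assumptions. Under principal ignorability, the outcome depends on the auxiliary variable but not on the stratum. Under auxiliary independence, the reverse holds. We show that both can fail at once without loss of identification. We let the outcome be the sum of two unobserved parts, one obeying each assumption. The first part has an arbitrary distribution in each stratum. The second has a mean and a variance that depend arbitrarily on the auxiliary variable, and only its asymmetry is restricted. If the principal score is an exponential family with a bounded sufficient statistic, the principal causal effects are identifiable for every integrable outcome in this model. We give related results for general complete principal scores. For Normal strata and additive errors, identification can fail only when the outcome is linear in the unobserved intermediate variable; otherwise even the correlation between the two potential intermediate variables is identifiable. Finally, for a class of continuous intermediate variables, we show that dropping auxiliary independence leaves the minimax rate of estimation unchanged.

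## 1 Introduction

Principal stratification classifies units by the potential values of an intermediate variable under treatment and control (Frangakis and Rubin, 2002). The average effects within these classes, the principal causal effects (PCEs), are standard estimands for noncompliance, truncation by death and surrogate evaluation. Only one potential value is observed for each unit, so the observed outcome distributions are mixtures over strata. With a continuous intermediate variable, each mixture has a continuum of components.

A pretreatment auxiliary variable can separate the components under either of two assumptions. *Principal ignorability* makes the outcome independent of the stratum given the auxiliary variable (Ding and Lu, 2017; Lu et al., 2026). *Auxiliary independence* makes the outcome independent of the auxiliary variable given the stratum (Follmann, 2006; Ding et al., 2011; Jiang et al., 2016). Jiang and Ding (2021) developed both strategies for general intermediate variables. In particular, they showed that auxiliary independence identifies the PCEs without an outcome model if the principal score, the distribution of the stratum given the auxiliary variable, is complete.

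In most applications, however, both the stratum and the auxiliary variable plausibly predict the outcome. Jiang and Ding (2021) regarded semi-parametric identification as unavailable in this case. They turned to models that are linear in the stratum and in specified functions of the auxiliary variable, and noted that Normal specifications can violate their linear independence condition. Wu and Antonelli (2024) showed that the linear Normal model is only partially identified, even with a known joint distribution of the strata, and extended this finding to more flexible models. Antonelli et al. (2023) obtained identification for continuous treatments under parametric outcome models. Recent nonparametric work gives sensitivity bounds for binary intermediate variables (Chen et al., 2026; Park et al., 2026).

This paper establishes point identification when the stratum and the auxiliary variable both affect the outcome through unknown functions. Our model contains the entire auxiliary independence model and adds a direct effect of the auxiliary variable, with unrestricted mean and variance. The conditional mean of the outcome cannot separate the two effects. Identification comes from a different source: apart from exceptional cases, reweighting fixed strata cannot move the mean of a mixture without also changing its asymmetry. There are three main results.

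1. Theorem 2 extends the exponential family theorem of Jiang and Ding (2021) to the larger model. For a bounded sufficient statistic, it needs no condition on the outcome beyond integrability.
2. Theorems 3 and 4 treat additive models with Normal strata. They show that the known linear counterexamples are essentially the only ones.
3. Theorem 5 gives the minimax rate for the PCE curve in a class of exponential family designs. The rate is the same with and without auxiliary independence.

To our knowledge, these are the first such results for continuous strata that require neither conditional independence assumption and leave both effects nonparametric.

Several ideas come from other literatures. Delaigle and Hall (2016) used the phase of a characteristic function to remove unknown symmetric noise. Lewbel (2012) used higher moments in place of exclusion restrictions in linear models. Henry et al. (2014) studied finite mixtures under an exclusion restriction. Kitamura and Laage (2018) identified finite mixtures of regressions without one, and the proof of Theorem 1 adapts their use of limits of moment generating functions. Linear Normal exceptions are familiar from errors-in-variables models (Reiersøl, 1950; Schennach and Hu, 2013), and uniqueness arguments based on complex zeros are familiar from phase retrieval (Walther, 1963).

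We write $\perp$ for independence and $\kappa_k$ for the $k$th cumulant. A random vector is *non-singular* if its distribution has a nonzero absolutely continuous part. A function $f$ has *exponential growth* if $|f(s)|\le Ce^{C|s|}$ for some $C$. Equalities between measurable functions hold almost everywhere. A quantity is *identifiable* if it takes its true value under every distribution in the model that yields the same observed distribution.

## 2 Notation and Assumptions

Let $Z$ be a binary treatment and $W$ a pretreatment auxiliary variable. Let $S_z$ and $Y_z$ be the potential values of the intermediate variable and the outcome. We observe independent copies of $(W,Z,S,Y)$, with $S=S_Z$ and $Y=Y_Z$. The principal stratum is $U=(S_1,S_0)$, and the PCEs are
$$\tau(u)=E(Y_1-Y_0\mid U=u).$$

**Assumption 1.** $Z\perp(Y_1,Y_0,S_1,S_0)\mid W$ and $0<\Pr(Z=1\mid W)<1$.

Principal ignorability is $Y_z\perp U\mid W$, and auxiliary independence is $Y_z\perp W\mid U$. We allow the outcome to have one part of each kind.

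**Assumption 2** (two-part outcome). For $z=0,1$, we have $Y_z=A_z+D_z$ for unobserved integrable variables satisfying
$$A_z\perp W\mid U,\qquad D_z\perp(A_z,U)\mid W.$$

Define $m_z(u)=E(A_z\mid U=u)$ and $h_z(w)=E(D_z\mid W=w)$. Then
$$E(Y_z\mid U,W)=m_z(U)+h_z(W).\tag{1}$$
Principal ignorability fails whenever $m_z$ is not constant, and auxiliary independence fails whenever $h_z$ is not constant, provided that the strata overlap across values of $W$.

Assumption 2 alone cannot identify the PCEs. For example, if $S_0$ is constant, then $A_0=0$ and $D_0=Y_0$ fit any control-arm data. Some restriction on $D_z$ is therefore necessary. Let $\phi_z(t,w)=E(e^{itD_z}\mid W=w)$. For $t$ near zero, let $\vartheta_z(t,w)$ be its principal argument, called the *phase*. A distribution that is symmetric about its mean $h$ has phase $th$, so the nonlinear part of the phase measures asymmetry.

**Assumption 3** (stable asymmetry). There is a continuous function $\lambda_z$ such that, for each $w$, we have $\vartheta_z(t,w)=th_z(w)+\lambda_z(t)$ for all $t$ near zero.

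Our main identification theorem needs only the following weaker assumption.

**Assumption 4** (finite-rank asymmetry). There are finitely many continuous functions $\lambda_{z1},\ldots,\lambda_{zJ}$ such that, for each $w$, the phase $\vartheta_z(\cdot,w)$ agrees near zero with a linear combination of them.

The functions, their number and the coefficients are all unknown, and the neighborhoods of zero may depend on $w$. Neither assumption restricts $h_z$ or $|\phi_z|$.

**Example 1.** Every integrable outcome satisfying auxiliary independence satisfies Assumptions 2–4 with $D_z=0$. The assumptions continue to hold if an arbitrary integrable $h_z(W)$ is added, such as a center effect in a multi-center trial.

**Example 2.** Let
$$Y_z=m_z(U)+h_z(W)+\epsilon_z+\sigma_z(W)\xi_z,$$
where $\epsilon_z$, $\xi_z$ and $(U,W)$ are mutually independent, $\epsilon_z$ has any distribution with mean zero, and $\xi_z$ has any symmetric distribution. Assumptions 2 and 3 hold with $A_z=m_z(U)$ and with $m_z,h_z,\sigma_z$ unknown. A constant $m_z$ gives principal ignorability. Linear functions and Normal errors give the outcome model of Wu and Antonelli (2024).

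**Example 3.** Given $(U,W)$, let $Y_z$ be Poisson with mean $m_z(U)+h_z(W)$, where both terms are nonnegative. Assumptions 2 and 4 hold with phase $h_z(w)\sin t$. Here $W$ has a direct effect on every cumulant of the outcome.

Table 1 lists the identification results.

**Table 1.** Conditions in addition to Assumptions 1 and 2. The first five rows have a constant $S_0$.

| Result | Principal score | Assumption on $D_z$ | Condition on $A_z$ |
|---|---|---|---|
| Proposition 1 | Discrete strata, enough variation | 3 | Third moments |
| Theorem 1 | Complete, with overlap | 3 | Bounded or light-tailed |
| Theorem 2(b) | Complete, of finite order | 4 | Bounded $m_z$ |
| Theorem 2(c) | Exponential family, bounded statistic | 4 | None |
| Theorem 3 | Normal | 3 | $A_z=m_z(U)$, not affine |
| Theorem 4 | Bivariate Normal, unknown correlation | 3 | $A_z=m_z(U)$, not partially linear |

## 3 Constant control intermediate variable

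We begin with the setting of vaccine trials and one-sided noncompliance.

**Assumption 5.** $S_0$ is constant.

We may then take $U=S_1$. Under Assumption 1, the treatment arm identifies $E(Y_1\mid U)$ and the principal score $Q_w=\Pr(U\in\cdot\mid W=w)$. Assumptions 2–4 are therefore needed only for $z=0$, and we drop this subscript from $A,D,m,h,\phi$. Writing $Q_wf=\int f\,dQ_w$, we have
$$E(Y\mid Z=0,W=w)=Q_wm+h(w).\tag{2}$$

The principal score is *complete* if $Q_Wf=0$ implies $f(U)=0$ for integrable $f(U)$. With $h=0$, completeness solves (2) for $m$, which is the argument of Jiang and Ding (2021). With $h$ unknown, (2) places no restriction on $m$. Each identification result below recovers $m$ and $h$ up to a constant that cancels in (1). This identifies $E(Y_0\mid U,W)$ and hence the PCEs.

### 3.1 A discrete intermediate variable

The discrete case shows where the information comes from. Let $S_1\in\{1,\ldots,K\}$, $e_k(w)=\Pr(S_1=k\mid W=w)$ and $e=(e_1,\ldots,e_{K-1})$.

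**Proposition 1.** Suppose that Assumptions 1–3 and 5 hold, $E|Y_0|^3<\infty$, and no nonzero polynomial of degree at most three vanishes almost surely at $e(W)$. Then $\kappa_3(Y\mid Z=0,W)$ is a unique polynomial of degree at most three in $e(W)$. Its coefficient of $e_k^3$ is $2\{m(k)-m(K)\}^3$, and the PCEs are identifiable.

For a binary intermediate variable, four distinct values of the principal score thus suffice, whatever the direct effects of $W$ on the mean and the variance.

### 3.2 A general intermediate variable with overlap

Under a tail condition, the completeness used with auxiliary independence is already enough.

**Theorem 1.** Suppose that Assumptions 1–3 and 5 hold and the principal score is complete. The PCEs are identifiable in each of the following models:

(a) $A$ is bounded, and the $Q_w$ are mutually absolutely continuous;

(b) $E(e^{yA}\mid W=w)<\infty$ for all real $y$ and all $w$, and $dQ_w/dQ_{w'}$ exists and is bounded for each pair $w,w'$.

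Part (a) covers Example 2 with any bounded $m$ and with heavy-tailed errors.

**Remark 1.** The tail condition cannot simply be deleted. Let $S_1$ and $W$ be binary, with distinct scores $e(w)=\Pr(S_1=1\mid W=w)\in(0,1)$. Let $Y_0$ have the Logistic density $f$ at both values of $W$. Since $|\log f(y+\delta)-\log f(y)|\le|\delta|$, the equations
$$\{1-e(w)\}f_0+e(w)f_1=f(\cdot+\delta w),\qquad w=0,1,$$
are solved by densities $f_0,f_1$ for every small $\delta$. Each such $D=\delta W$ therefore fits the data.

### 3.3 Exponential families and other analytic principal scores

For many common principal score models, we can remove the tail condition and also weaken Assumption 3. We say that the principal score has *finite order* $p$ if
$$Q_w(du)=\frac{q(u,x)\,\nu(du)}{M(x)},\qquad x=\eta(w)\in\mathbb R^d,\qquad M(x)=\int q(u,x)\,\nu(du),$$
where $\eta(W)$ is non-singular, each $q(u,\cdot)$ is entire on $\mathbb C^d$ and positive on $\mathbb R^d$, and
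$$\int|q(u,x)|\,\nu(du)\le\exp\{C(1+|x|^p)\},\qquad x\in\mathbb C^d.\tag{3}$$

This class includes Normal models with constant variance and any non-singular conditional mean. For continuous $W$, it also includes finite mixtures of Normal linear regressions and multinomial Logistic models with polynomial predictors. The index $\eta(W)$ may be confined to an arbitrarily small set.

**Theorem 2.** Suppose that Assumptions 1, 2, 4 and 5 hold and the principal score has finite order $p$.

(a) The function $h$ is identifiable up to a polynomial in $\eta(w)$ of degree at most $p$.

(b) If the principal score is complete, the PCEs are identifiable in the model with bounded $m$.

(c) If $q(u,x)=\exp\{x^\top T(u)\}$ with $T$ bounded and one-to-one, the PCEs are identifiable without further conditions.

Part (c) is the counterpart of Theorem 4 of Jiang and Ding (2021), with auxiliary independence removed. The base measure $\nu$ and the index function $\eta$ are unrestricted, as is the distribution of $A$ in each stratum. No outcome distribution in the model is exceptional. Bounded intermediate variables, such as compliance proportions and rating scales, give bounded statistics. The bound in part (b) need not be known.

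### 3.4 A Normal intermediate variable

For a Normal principal score and an unbounded $m$, the ambiguity in Theorem 2(a) can be real. With additive errors, we can say exactly when.

**Theorem 3.** Suppose that Assumptions 1–3 and 5 hold and $S_1\mid W\sim N\{\mu(W),\sigma^2\}$, with $\sigma>0$ and $\mu(W)$ non-singular and integrable. Consider the model in which $A=m(S_1)$ for an unknown measurable $m$ of exponential growth. The PCEs fail to be identifiable if and only if both of the following hold:

(a) the true $m$ is affine;

(b) the distributions of $Y_0$ given $W=w$ have a common non-degenerate Normal convolution factor.

Condition (b) is automatic when $m$ is affine with nonzero slope. Proposition 1 of Jiang and Ding (2021) assumes that $m$ is linear and obtains identification by restricting $h$. Theorem 3 shows that, for Normal scores and under Assumption 3, the linear case is the only one in which $h$ needs a restriction. Every nonlinear $m$ is identifiable, including when $(S_1,W)$ is bivariate Normal with nonzero correlation.

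## 4 Non-constant control intermediate variable

### 4.1 A known copula

Monotonicity for a binary $S$, or a specified copula, identifies $\Pr(S_1,S_0\mid W)$. We can then condition on the observed potential intermediate variable.

**Corollary 1.** Suppose that Assumption 1 holds and $\Pr(S_1,S_0\mid W)$ is identifiable. Fix one of the models in Proposition 1, Theorem 1, Theorem 2(b) or Theorem 2(c). Suppose that, for $z=0,1$ and almost every $s$, the distribution of $(Y_z,S_{1-z},W)$ given $S_z=s$ satisfies the conditions that this model imposes on $(Y_0,S_1,W)$. Then the PCEs are identifiable.

Because the conditions apply separately to each $s$, the direct effect of $W$ may interact arbitrarily with $S_z$.

### 4.2 Normal strata with an unknown correlation

Suppose that
$$(S_1,S_0)\mid W\sim N_2\left\{\begin{pmatrix}\mu_1(W)\\ \mu_0(W)\end{pmatrix},\begin{pmatrix}\sigma_1^2&\rho\sigma_1\sigma_0\\ \rho\sigma_1\sigma_0&\sigma_0^2\end{pmatrix}\right\},\tag{4}$$
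with integrable means and an unknown positive definite covariance matrix. Call $m_z$ *partially linear* if $m_z(s_1,s_0)=a(s_z)+\alpha s_{1-z}$ for a function $a$ and a constant $\alpha$.

**Theorem 4.** Suppose that Assumptions 1–3 and (4) hold, with $(\mu_1(W),\mu_0(W))$ non-singular in $\mathbb R^2$. Consider the model in which $A_z=m_z(U)$ for unknown measurable functions of exponential growth.

(a) If at least one of the true $m_1,m_0$ is not partially linear, then $\rho$ is identifiable.

(b) If neither is partially linear, then the PCEs are identifiable.

(c) If one is partially linear with $\alpha\ne0$, then the PCEs are not identifiable, even when $\rho$ is known.

If $\rho$ is known, part (b) requires only that $\mu_{1-z}(W)-\rho\sigma_{1-z}\mu_z(W)/\sigma_z$ be non-singular in $\mathbb R$ for $z=0,1$.

Part (c) is the sign reversal noted by Antonelli et al. (2023) and Wu and Antonelli (2024). Parts (a) and (b) show that it is confined to the partially linear submodel.

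## 5 The cost of dropping auxiliary independence

We now ask whether the larger model is harder to estimate. Suppose that Assumption 5 holds and $Z$ is assigned by a fair coin. Let $W$ have a positive Lipschitz density on $[-1,1]$. Let $S_1$ given $W=w$ have density $e^{ws}\nu(s)/M(w)$ on $[0,1]$, where $\nu$ is positive and continuously differentiable.

We assume that the complex zeros of $M$ are simple. This condition involves only the identifiable principal score. All but finitely many zeros satisfy it automatically, and all do when $\nu$ is uniform or exponential.

The zeros give an explicit identification formula. Let $M_1(x)=\int_0^1m(s)e^{xs}\nu(s)\,ds$ and
$$F_k(w)=M(w)^k\,\kappa_k(Y\mid Z=0,W=w),\qquad k=3,5.$$
Under Assumption 3 and finite fifth moments, these observable functions extend to entire functions, and
$$F_3(\zeta)=2M_1(\zeta)^3,\qquad F_5(\zeta)=24M_1(\zeta)^5\qquad\text{whenever }M(\zeta)=0.\tag{5}$$

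**Example 4.** If $\nu$ is uniform, the zeros are $2\pi ij$ for nonzero integers $j$. With $0/0=0$, formula (5) gives every nonconstant Fourier coefficient of $m$:
$$\int_0^1m(s)e^{2\pi ijs}\,ds=\frac{6F_3(2\pi ij)^2}{F_5(2\pi ij)}.$$

Fix the distribution of $(S_1,W)$, an integer $\beta\ge1$ and a constant $B\ge1$. Let $\mathcal F$ be the class of distributions satisfying Assumptions 1–3 and 5 such that, for $z=0,1$:

- the Sobolev norm $\|m_z\|_{H^\beta[0,1]}$ is at most $B$;
- $E(A_z^{10}\mid U)\le B$ and $E(D_z^{10}\mid W)\le B$;
- $w\mapsto E(D_z^j\mid W=w)$ is $B$-Lipschitz for $j\le5$.

Let $\mathcal F_0$ be the subclass with $D_1=D_0=0$, in which auxiliary independence holds.

**Theorem 5.** For both $\mathcal C=\mathcal F_0$ and $\mathcal C=\mathcal F$, as the sample size $n$ tends to infinity,
$$\inf_{\hat\tau}\,\sup_{\mathcal C}\,E\|\hat\tau-\tau\|_{L^2[0,1]}\asymp\left(\frac{\log\log n}{\log n}\right)^{\beta}.$$

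The rate is slow, but this is already so under auxiliary independence. The upper bound uses only five conditional moments. It uses Assumption 3 only through the constancy of the third and fifth cumulants of $D$ given $W$.

## 6 Discussion

### 6.1 Comparing the strategies

Principal ignorability attributes all association between the auxiliary variable and the outcome to $h_z$, and auxiliary independence attributes all of it to $m_z$. Under the conditions above, the observed distribution determines the division. Both assumptions then have observable implications. Moreover, Theorem 2(c) and Theorem 5 show that, for the principal scores they cover, auxiliary independence is needed neither for identification nor for the optimal rate of estimating the PCE curve.

### 6.2 Limitations and extensions

Assumption 2 depends on the scale of the outcome and excludes interactions between $W$ and the unobserved intermediate variable. It is intended for continuous and count outcomes, because a binary variable is not a sum of two independent non-degenerate parts. Assumption 4 does not generally cover a skewed error multiplied by an arbitrary function of $W$.

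Theorem 5 compares rates for the whole curve. It does not compare constants or rates for smooth functionals, and its estimator is a theoretical construction. Higher moments can carry little information in finite samples when strata are weakly separated (Feller et al., 2019). Practical estimators, and rates for Normal strata, remain open.

# Supplementary Materials

Appendix A proves the theorems, and Appendix B proves the proposition and the corollary. A tilde marks a second specification in the model. In the identification proofs, it has the same observed distribution as the true one. A *non-null* set is one not contained in a Lebesgue null set.

## Appendix A: Proofs of the theorems

We use three classical facts (Levin, 1996; for the third, see also Young, 1980, Chapter 4).

**(F1)** (Hadamard) If two nonzero entire functions of order at most $p$ have the same zeros with the same multiplicities, their ratio is the exponential of a polynomial of degree at most $p$.

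**(F2)** If a nonzero entire function $f$ of exponential type is bounded on $\mathbb R$, then $\int\log|f(y)|\,(1+y^2)^{-1}dy>-\infty$.

**(F3)** (Levin–Golovin) Let $f$ be entire of exponential type $\pi$, with $|f(z)|\asymp e^{\pi|\operatorname{Im}z|}$ for all sufficiently large $|\operatorname{Im}z|$. If its zeros $z_j$ are simple and uniformly separated, then $\{e^{iz_js}\}$ is a Riesz basis of $L^2[-\pi,\pi]$.

### A.1 Two lemmas

Let $q(u,\cdot)$ be entire and positive on $\mathbb R^d$, and let (3) hold. Let $\psi_t(u)$ and $\tilde\psi_t(u)$ be characteristic functions in $t$, measurable in $u$. Define
$$L_t(x)=\int\psi_t(u)q(u,x)\,\nu(du),\qquad N_t=L_t\,\tilde L_{-t},$$
with $\tilde L_t$ defined from $\tilde\psi_t$.

By the mean value inequality and (3), the supremum of $|q(u,\cdot)|$ over any compact set is $\nu$-integrable. Hence $N_t(x)$ is jointly continuous, and it is entire in $x$ of order at most $p$. For real $x$, we have $N_{-t}(x)=\overline{N_t(x)}$ and $N_0(x)=M(x)^2>0$.

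**Lemma 1.** Let $\Lambda$ be a finite-dimensional space of continuous real functions on $\mathbb R$. Suppose that, for each $x$ in a non-null set $\mathcal X\subset\mathbb R^d$, the function $t\mapsto\operatorname{Arg}N_t(x)$ agrees near zero with an element of $\Lambda$. Then there are $t_0>0$ and real polynomials $\Pi_t$ of degree at most $p$ such that
$$N_t=e^{2i\Pi_t}N_{-t}\quad\text{on }\mathbb C^d,\qquad |t|\le t_0.\tag{6}$$
Moreover, for every real $x$, we have $\Pi_t(x)=\operatorname{Arg}N_t(x)$ for $t$ near zero.

*Proof.* Choose a closed ball $\mathcal B$, with center $x_0$, such that $\mathcal X\cap\mathcal B$ is non-null. For all small $|t|$, we have $\operatorname{Re}N_t>0$ on $\mathcal B$. There $\theta(t,x)=\operatorname{Arg}N_t(x)$ is jointly continuous and real analytic in $x$.

For large $k$, let $\mathcal X_k$ be the set of $x\in\mathcal B$ for which $\theta(\cdot,x)$ agrees on $[-1/k,1/k]$ with an element of $\Lambda$. This set is closed, because a finite-dimensional subspace of $C[-1/k,1/k]$ is closed. The sets $\mathcal X_k$ cover $\mathcal X\cap\mathcal B$, so one has positive measure. Fix it and set $t_0=1/k$.

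By finite dimensionality, there are points $t_1,\ldots,t_r\in[-t_0,t_0]$ and continuous functions $\ell_1,\ldots,\ell_r$ such that $f(t)=\sum_j\ell_j(t)f(t_j)$ for all $f\in\Lambda$ and $|t|\le t_0$. Thus
$$\theta(t,x)=\sum_j\ell_j(t)\,\theta(t_j,x)\tag{7}$$
on $\mathcal X_k$. By analyticity, (7) holds on all of $\mathcal B$.

Fix $v\in\mathbb R^d$ and put $n_t(\zeta)=N_t(x_0+\zeta v)$, which is nonzero at $\zeta=0$. Consider the meromorphic function
$$\Delta_t=\frac{n_t'}{n_t}-\frac{n_{-t}'}{n_{-t}}.$$
For small real $\zeta$, it equals $2i\,\partial_\zeta\theta(t,x_0+\zeta v)$. Hence (7) gives $\Delta_t=\sum_j\ell_j(t)\Delta_{t_j}$ throughout $\mathbb C$.

It follows that the residue of $\Delta_t$ at any fixed point is continuous in $t$. This residue is an integer, namely the difference between the orders of vanishing of $n_t$ and $n_{-t}$. It is zero at $t=0$, so it is zero for all $|t|\le t_0$. Therefore $n_t$ and $n_{-t}$ have the same zeros and multiplicities.

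By (F1), $\theta(t,x_0+\zeta v)$ is a polynomial in $\zeta$ of degree at most $p$. Since $v$ is arbitrary, all homogeneous Taylor terms of $\theta(t,\cdot)$ at $x_0$ of degree above $p$ vanish. So $\theta(t,\cdot)$ equals a polynomial $\Pi_t$ on $\mathcal B$. Equation (6) holds on $\mathcal B$ and extends to $\mathbb C^d$.

The coefficients of $\Pi_t$ are continuous in $t$, and $\Pi_0=0$. For any real $x$ and small $t$, (6) gives $\Pi_t(x)=\operatorname{Arg}N_t(x)$ modulo $\pi$. Continuity gives the last claim. $\square$

For $f$ of exponential growth, let $\mathcal Gf(x)=Ef(x+\xi)$ with $\xi\sim N(0,1)$. The function $\mathcal Gf$ extends to an entire function, and $\mathcal G$ is injective by uniqueness of Laplace transforms. For bounded $f$,
$$|\mathcal Gf(x+iy)|\le\|f\|_\infty e^{y^2/2},\qquad \mathcal G(fe^{i\omega\,\cdot})(x)=e^{i\omega x-\omega^2/2}\,\mathcal Gf(x+i\omega).\tag{8}$$
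Define the centered phase
$$\Theta_f(t,x)=\operatorname{Arg}\mathcal Ge^{itf}(x)-t\,\mathcal Gf(x).$$

**Lemma 2.** Let $f$ and $\tilde f$ be real functions of exponential growth, and let $\lambda$ be continuous. Suppose that, for each $x$ in a non-null set, $\Theta_f(t,x)-\Theta_{\tilde f}(t,x)=\lambda(t)$ for $t$ near zero. Then either $f-\tilde f$ is constant or both functions are affine.

*Proof.* Apply Lemma 1 to $N_t=\mathcal Ge^{itf}\cdot\mathcal Ge^{-it\tilde f}$, with $p=2$ and $\Lambda$ spanned by $t$ and $\lambda$. The function $c=\mathcal G(f-\tilde f)$ is the pointwise limit of $\Pi_t/t$ as $t\to0$, so it is a polynomial of degree at most two. The hypothesis at three distinct points then gives
$$\Pi_t(x)=tc(x)+\lambda(t)\qquad\text{for all }x\text{ and all small }t.\tag{9}$$

By injectivity, $f-\tilde f$ is also a polynomial of degree at most two. Adding constants changes nothing, so we can write
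$$f=g+r,\qquad \tilde f=g-r,\qquad r(s)=as^2+bs.$$

*Step 1: $a=0$.* Suppose not, and translate $s$ so that $r(s)=as^2$ up to a constant. Let $S=x+\xi$, $G=\mathcal Gg$ and $v(x)=\operatorname{var}g(S)$. Comparing coefficients of $t^3$ in (9) shows that $\kappa_3\{f(S)\}-\kappa_3\{\tilde f(S)\}$ is constant in $x\in\mathbb R$.

Differentiate $\mathcal G\{(g-k)^2\}=v+(G-k)^2$ once and twice in $x$, and then set $k=G(x)$. This gives
$$E[\{g(S)-G\}^2\xi]=v',\qquad E[\{g(S)-G\}^2(\xi^2-1)]=v''+2G'^2.$$
Also, $S^2-ES^2=\xi^2-1+2x\xi$ and $\kappa_3(S^2)=8(1+3x^2)$. The difference of third cumulants is therefore
$$6a(v''+2xv'+2G'^2)+16a^3(1+3x^2).$$
Since this is constant, $v''+2xv'\le C-8a^2x^2$. For large $x$, it follows that $(e^{x^2}v')'\le-2xe^{x^2}$. Integration gives $\limsup_{x\to\infty}v'(x)\le-1$, which contradicts $v\ge0$.

*Step 2: if $b\ne0$, then $g$ is affine.* Put $K_t=\mathcal Ge^{itg}$ and $H_t=K_tK_{-t}$. By (8),
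$$N_t(x)=e^{2itbx-t^2b^2}H_t(x+itb).$$
Since $c(x)=2bx$ and $H_t=H_{-t}$, equations (6) and (9) become
$$H_t(x+itb)=e^{2i\lambda(t)}H_t(x-itb),\qquad x\in\mathbb C.$$
For small $t\ne0$, the modulus $|H_t|$ thus has the imaginary period $2itb$. It is bounded on horizontal strips by (8). Liouville's theorem shows that $H_t$ is constant, and this constant is nonzero for small $t$.

Hence $K_t$ has no zeros, and (F1) gives $K_t(x)=\exp(\gamma_0+\gamma_1x+\gamma_2x^2)$. On the real line, $|K_t|^2=H_t$ is constant, so $\gamma_1$ and $\gamma_2$ are imaginary. Boundedness on the line $\operatorname{Im}x=1$ then forces $\gamma_2=0$. Therefore
$$K_t(x+y)K_t(x-y)=K_t(x)^2.$$
Differentiating at $t=0$ gives $G(x+y)+G(x-y)=2G(x)$. So $G=\mathcal Gg$ is affine, and so is $g$. $\square$

By rescaling, Lemma 2 holds for any fixed positive variance of $\xi$.

### A.2 Identification

*Proof of Theorem 1.* Let $G_w(y)=\int E(e^{yA}\mid U=u)\,Q_w(du)$, which is entire in $y$. For each pair $w,w'$,
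$$\log G_w(y)-\log G_{w'}(y)=o(|y|),\qquad y\to\pm\infty.\tag{10}$$
In case (a), the distributions of $A$ given $w$ and $w'$ have the same essential supremum and infimum, and these are the two limits of $y^{-1}\log G_w(y)$. In case (b), the left side of (10) is bounded.

The observed characteristic function in the control arm is $\chi_w(t)=G_w(it)\phi(t,w)$. By Assumption 3, for small real $t$,
$$\frac{\chi_w(t)\chi_{w'}(-t)}{\chi_w(-t)\chi_{w'}(t)}=e^{2it\{h(w)-h(w')\}}\,\frac{G_w(it)G_{w'}(-it)}{G_w(-it)G_{w'}(it)}.$$
The right side is meromorphic, so the observed distribution determines it on all of $\mathbb C$. By (10), its value at $t=-iy$ is $\exp[2y\{h(w)-h(w')\}+o(y)]$ as $y\to\infty$. This identifies $h$ up to a constant. Equation (2) and completeness identify $m$ up to the opposite constant. $\square$

*Proof of Theorem 2.* Let $\psi_t(u)=E(e^{itA}\mid U=u)$, and define $\tilde\psi_t$ likewise. Equality of the observed distributions gives
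$$L_t(x)\phi(t,w)=\tilde L_t(x)\tilde\phi(t,w),\qquad x=\eta(w),$$
for almost every $w$ and all $t$. Thus $\operatorname{Arg}N_t(x)=\tilde\vartheta(t,w)-\vartheta(t,w)$ for $t$ near zero. Assumption 4 for the two specifications and the non-singularity of $\eta(W)$ allow us to apply Lemma 1.

(a) Put $g=m-\tilde m$. For almost every $w$, differentiating the characteristic functions at zero and using (2) gives
$$\lim_{t\to0}\Pi_t\{\eta(w)\}/t=Q_wg=\tilde h(w)-h(w).$$
A non-null set contains finitely many points whose values determine a polynomial of degree at most $p$. Hence the coefficients of $\Pi_t/t$ converge to those of a polynomial $c$, and
$$Q_Wg=\tilde h(W)-h(W)=c\{\eta(W)\}.\tag{11}$$

(b) If $g$ is bounded, then $x\mapsto\int g(u)q(u,x)\,\nu(du)/M(x)$ is bounded and real analytic on $\mathbb R^d$. It equals $c$ on a non-null set, and hence everywhere. A bounded polynomial is constant. Completeness and (11) now give $m-\tilde m=\tilde h-h=c$.

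(c) Here $p=1$, so $\Pi_t(x)=a_t+b_t^\top x$. Fix a small $t$, so that $N_t(0)\ne0$. The function $f(y)=N_t(iyb_t)$ is nonzero, entire and of exponential type. For real $y$, both $|N_t(iyb_t)|$ and $|N_{-t}(iyb_t)|$ are at most $M(0)^2$. By (6),
$$|f(y)|\le M(0)^2\exp(-2y|b_t|^2).$$
If $b_t\ne0$, this contradicts (F2). Hence $b_t=0$ for all small $t$, and $c$ is constant.

Since $T$ is bounded, $g$ is $\nu$-integrable. By (11), the entire function $\int(g-c)e^{x^\top T}d\nu$ vanishes on a non-null real set, and therefore identically. Uniqueness of Fourier transforms and injectivity of $T$ give $g=c$. Again $m-\tilde m=\tilde h-h=c$. $\square$

*Proof of Theorem 3.* Rescale so that $\sigma=1$. Equality of the observed distributions gives
$$\mathcal Ge^{itm}(x)\,\phi(t,w)=\mathcal Ge^{it\tilde m}(x)\,\tilde\phi(t,w),\qquad x=\mu(w).$$
Take arguments and subtract $t$ times (2). This yields $\Theta_m-\Theta_{\tilde m}=\tilde\lambda-\lambda$ near $t=0$.

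If the two specifications have different PCEs, then $m-\tilde m$ is not constant. By Lemma 2, both functions are affine. At least one has nonzero slope, and it supplies the common Normal factor. This proves necessity.

Conversely, suppose that $m$ is affine with slope $\alpha$. If $\alpha\ne0$, use slope $\tilde\alpha=-\alpha$ and $\tilde D=D+2\alpha\mu(W)$. If $\alpha=0$ and (b) holds, then $D$ given $W$ is distributed as $D'+\tilde\alpha\xi$ for some $\tilde\alpha\ne0$ and an independent standard Normal $\xi$. In that case, use slope $\tilde\alpha$ and $\tilde D=D'-\tilde\alpha\mu(W)$.

Both constructions preserve the observed distribution and the assumptions. They change $E(Y_0\mid S_1)$ by
$$(\tilde\alpha-\alpha)\,E\{S_1-\mu(W)\mid S_1\}.$$
This is not zero, because $E[\{S_1-\mu(W)\}\arctan S_1]>0$. $\square$

*Proof of Theorem 4.* The functions $\mu_z$ and the constants $\sigma_z$ are identifiable. By symmetry, it suffices to study the control arm. Put
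$$b=\rho\sigma_1/\sigma_0,\qquad V=S_1-bS_0,\qquad X=\mu_1(W)-b\mu_0(W),\qquad f_s(v)=m_0(bs+v,s).$$
Given $(S_0,W)$, we have $V\sim N(X,\omega^2)$ with $\omega^2=\sigma_1^2(1-\rho^2)$. Let $\mathcal G$ now use variance $\omega^2$, and let $\tilde{\mathcal G}$ use $\tilde\omega^2$.

The distribution of $(S_0,W)$ is equivalent to the product of Lebesgue measure and the distribution of $W$. Hence, for every $s$ outside a null set and almost every $w$,
$$\mathcal Ge^{itf_s}(x)\,\phi_0(t,w)=\tilde{\mathcal G}e^{it\tilde f_s}(\tilde x)\,\tilde\phi_0(t,w),\tag{12}$$
$$\mathcal Gf_s(x)+h_0(w)=\tilde{\mathcal G}\tilde f_s(\tilde x)+\tilde h_0(w),\tag{13}$$
where $x$ and $\tilde x$ are the values of $X$ and $\tilde X$ at $w$. Suppose that $m_0$ is not partially linear.

*The correlation.* If $b\ne\tilde b$, then $(X,\tilde X)$ is an invertible linear image of $(\mu_1(W),\mu_0(W))$ and is non-singular. Fix $s,s'$ outside the null set. By Fubini's theorem, there is one value $\tilde x$ for which (12) and (13) hold, at both $s$ and $s'$, for a non-null set of $x$.

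On this set, Assumption 3 shows that $\Theta_{f_s}(\cdot,x)$ agrees near zero with a continuous function not depending on $x$. Lemma 2 with $\tilde f=0$ shows that $f_s$ is affine, and likewise $f_{s'}$. Subtracting (13) at $s$ and $s'$ shows that $\mathcal G(f_s-f_{s'})$ is constant on the same set. The two slopes are therefore equal, so $m_0$ is partially linear. This contradiction gives $\rho=\tilde\rho$ and proves (a).

*The outcome function.* Now $X=\tilde X$ and $\mathcal G=\tilde{\mathcal G}$. From here on, we use only the non-singularity of $X$. By (13), analyticity and injectivity, $f_s-\tilde f_s$ does not depend on $s$.

Suppose that this difference is not constant. By (12), (13) and Lemma 2, the functions $f_s$ and $\tilde f_s$ are affine. Their slopes are $\alpha_s$ and $\alpha_s-\gamma$ for a fixed $\gamma\ne0$. Taking moduli in (12) gives, for small $t$,
$$\exp\{-t^2\omega^2(2\alpha_s\gamma-\gamma^2)/2\}=|\tilde\phi_0(t,w)/\phi_0(t,w)|.$$
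The right side does not involve $s$. So $\alpha_s$ is constant and $m_0$ is partially linear, a contradiction. Thus $m_0-\tilde m_0$ is constant, and (13) identifies $m_0(U)+h_0(W)$. Applying this argument to both arms proves (b) and the statement for known $\rho$.

*The exception.* If $m_0$ is partially linear with $\alpha\ne0$, write it as a function of $S_0$ plus $\alpha V$. Replace $\alpha V$ by $-\alpha V$ and $D_0$ by $D_0+2\alpha X$, leaving the treatment arm unchanged. The observed distribution is the same, but $\tau(U)$ changes by $2\alpha E(V-X\mid U)$. This is not zero, because $E\{(V-X)\arctan V\}>0$. $\square$

### A.3 The minimax rate

*Proof of (5).* Let $M_j(x)=\int_0^1E(A^j\mid S_1=s)e^{xs}\nu(s)\,ds$. For $k=3,5$, Assumption 3 makes $\kappa_k(D\mid W)$ a constant $\gamma_k$. Cumulants of independent variables add, so
$$F_k=\gamma_kM^k+\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\;M^{k-|\mathcal P|}\prod_{I\in\mathcal P}M_{|I|},\tag{14}$$
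where $\mathcal P$ runs over the partitions of $\{1,\ldots,k\}$. The right side is entire. At a zero of $M$, only the partition into singletons contributes. $\square$

*Proof of Theorem 5.* Since $\mathcal F_0\subset\mathcal F$, we prove the upper bound for $\mathcal F$ and the lower bound for $\mathcal F_0$. Constants may depend on $\beta$, $B$ and the distribution of $(S_1,W)$.

*Step 1: the estimator.* For $j\le5$, the functions $r_j(w)=E(Y^j\mid Z=0,W=w)$ are uniformly bounded and Lipschitz, and $Y^j$ has bounded conditional variance. Regressograms therefore give $E\|\hat r_j-r_j\|_2\le Cn^{-1/3}$.

Choose a specification in $\mathcal F$ whose moment functions $\tilde r_j$ minimize $\sum_j\|\tilde r_j-\hat r_j\|_2$ to within $1/n$. The choice can be made measurably from a fixed countable subclass whose moment functions are dense. By the triangle and Markov inequalities,
$$\sum_{j\le5}\|\tilde r_j-r_j\|_2\le\delta:=n^{-1/6}\tag{15}$$
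outside an event of probability $O(n^{-1/6})$. Estimate $E(Y_0\mid S_1)$ by its value under the chosen specification. This estimator is bounded, so the exceptional event is negligible. Assume (15) from now on.

*Step 2: extrapolation.* Let $F=F_k-\tilde F_k$ for $k=3$ or $5$. By (14) and (15),
$$|F(x)|\le Ce^{5|x|}\ \text{ on }\mathbb C,\qquad \|F\|_{L^2[-1,1]}\le C\delta.$$
Cauchy's estimate bounds the $j$th Taylor coefficient of $F$ by $C(5e/j)^j$. For $R\ge1$, let $\ell=\lceil15e^2R\rceil$, and let $F^*$ be the Taylor polynomial of degree below $\ell$. Then $|F-F^*|$ is at most $Ce^{-\ell}$ on $|x|\le R$, and at most $C(5e/\ell)^\ell$ on $[-1,1]$.

The $j$th Legendre polynomial has modulus at most $(3R)^j$ on $|x|\le R$. Expanding $F^*$ in these polynomials gives $|F^*(x)|\le\ell(3R)^\ell\|F^*\|_{L^2[-1,1]}$ there. Consequently,
$$\sup_{|x|\le R}|F(x)|\le C\ell\{(3R)^\ell\delta+e^{-\ell}\}.$$
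Take $R=c_0\log n/\log\log n$, with $c_0$ small enough that $(3R)^\ell\le n^{1/12}$ for large $n$. The last bound is then at most $Ce^{-5R}$.

*Step 3: the zeros.* Let $\mathcal Z$ be the zero set of
$$\Psi(x)=xM(x)=\nu(1)e^x-\nu(0)-\int_0^1\nu'(s)e^{xs}\,ds.$$
The integral is $O\{\max(1,e^{\operatorname{Re}x})/|\operatorname{Re}x|\}$. Hence $|\Psi(x)|\asymp\max(1,e^{\operatorname{Re}x})$ outside a vertical strip. Within the strip, the integral tends to zero uniformly as $|\operatorname{Im}x|\to\infty$, by the Riemann–Lebesgue lemma.

By Rouché's theorem, the large zeros consist of one simple zero near each point $\log\{\nu(0)/\nu(1)\}+2\pi ij$. The remaining zeros are simple by assumption and because $M(0)>0$. Thus the zeros are uniformly separated, and
$$\#\{\zeta\in\mathcal Z:|\zeta|\le R\}\asymp R,\qquad \sum_{\zeta\in\mathcal Z,\,|\zeta|>R}|\zeta|^{-2}\le C/R.$$
Applying (F3) to $e^{-\pi iz}\Psi(2\pi iz)$ yields
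$$\sum_{\zeta\in\mathcal Z}\left|\int_0^1f(s)e^{\zeta s}\,ds\right|^2\asymp\|f\|_2^2,\qquad f\in L^2[0,1].\tag{16}$$

*Step 4: low frequencies.* Let $g$ be $m-\tilde m$ minus the constant that makes $\int g\nu=0$. Put $\Gamma(x)=\int_0^1g(s)\nu(s)e^{xs}\,ds$. Then $\Gamma(0)=0$, and $\Gamma=M_1-\tilde M_1$ at every other point of $\mathcal Z$.

For $a,b$ in a bounded subset of $\mathbb C$,
$$|a-b|^5\le C(|a^3-b^3|+|a^5-b^5|).$$
To see this, note that the homogeneous polynomials $(a^3-b^3)/(a-b)$ and $(a^5-b^5)/(a-b)$ have no common zero except the origin. The sum of their moduli is therefore at least a constant times $(|a|+|b|)^4$ on bounded sets.

The functions $M_1$ and $\tilde M_1$ are bounded on the strip containing $\mathcal Z$. So (5) and Step 2 give
$$|\Gamma(\zeta)|\le Ce^{-R},\qquad \zeta\in\mathcal Z,\ |\zeta|\le R.\tag{17}$$

*Step 5: high frequencies.* Integrating by parts and using $\Psi(\zeta)=0$ gives $\zeta\Gamma(\zeta)=b_g-\varepsilon_\zeta$, where
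$$b_g=\nu(0)\{g(1)-g(0)\},\qquad \varepsilon_\zeta=\int_0^1\{(g\nu)'-g(1)\nu'\}e^{\zeta s}\,ds.$$
By (16), $\sum_\zeta|\varepsilon_\zeta|^2\le C\|g\|_{H^1}^2$. Averaging $b_g^2\le2|\varepsilon_\zeta|^2+2|\zeta\Gamma(\zeta)|^2$ over $|\zeta|\le R$ and using (17) gives
$$b_g^2\le C\|g\|_{H^1}^2/R+CR^2e^{-2R}.$$
Now apply (16) to $g\nu$ and split the sum at $|\zeta|=R$:
$$\|g\|_2^2\le C\left(Re^{-2R}+\frac{b_g^2}{R}+\frac{\|g\|_{H^1}^2}{R^2}\right)\le C\left(Re^{-2R}+\frac{\|g\|_{H^1}^2}{R^2}\right).$$
Since $\|g\|_{H^\beta}\le C$, Sobolev interpolation gives $\|g\|_{H^1}\le C\|g\|_2^{1-1/\beta}$. It follows that $\|g\|_2\le CR^{-\beta}$.

By (1) and (2),
$$E(Y_0\mid S_1=s)=m(s)+E\{r_1(W)-Q_Wm\mid S_1=s\}.$$
This expression is unchanged when a constant is added to $m$, and it is Lipschitz in $(m,r_1)$ for the $L^2$ norms. Its estimation error is therefore $O(R^{-\beta})$.

The treatment-arm regression $E(Y_1\mid S_1=s)$ is uniformly bounded and Hölder continuous with exponent $1/2$. A regressogram estimates it at a polynomial rate. This proves the upper bound.

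*Step 6: the lower bound.* Let $Y_1=0$. Let $Y_0\in\{-1,1\}$ have mean $m(S_1)$ given $(S_1,W)$, so that $\tau=-m$. Put $k=\lceil\log n/\log\log n\rceil$. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$, and consider
$$m(s)=\epsilon k^{-\beta}\sum_{j=0}^{2k-1}a_j\,\varphi(2ks-j),\qquad a\in[-1,1]^{2k}.$$
For a small fixed $\epsilon$, all these distributions belong to $\mathcal F_0$.

Impose the $k$ linear constraints $\int_0^1s^lm(s)\nu(s)\,ds=0$ for $0\le l<k$. An extreme point of the resulting section of the cube has at least $k$ coordinates equal to $\pm1$. For this choice, $\|m\|_2\ge ck^{-\beta}$ with $c>0$. Expanding $e^{ws}$ gives $\sup_{|w|\le1}|Q_wm|\le C/k!$.

Compare this distribution with the one having $m=0$. The treatment arms are identical. The Kullback–Leibler divergence between the two samples is at most
$$n\sup_{|w|\le1}(Q_wm)^2\le Cn/(k!)^2,$$
which tends to zero because $\log k!\sim\log n$. Le Cam's two-point inequality bounds the minimax risk below by a constant times $k^{-\beta}$. $\square$

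## Appendix B: Proofs of the proposition and the corollary

*Proof of Proposition 1.* Given $W$, the variables $A$ and $D$ are independent and their sum has a finite third moment, so each has one. By Assumption 3, $\kappa_3(D\mid W)$ is a constant $\gamma$. Write $a_j=E(A^j\mid W)$, which is affine in $e(W)$ by Assumption 2. Then
$$\kappa_3(Y\mid Z=0,W)=\gamma+a_3-3a_2a_1+2a_1^3.$$
The part of degree three is $2[\sum_{k<K}e_k\{m(k)-m(K)\}]^3$. The condition on $e(W)$ makes the coefficients unique. Real cube roots identify each $m(k)-m(K)$, and (2) then identifies $m(K)+h$. $\square$

*Proof of Corollary 1.* By Assumption 1, the distribution of $Y_z$ given $(S_z=s,W)$ equals that of $Y$ given $(Z=z,S=s,W)$. The distribution of $(S_{1-z},W)$ given $S_z=s$ is identifiable by hypothesis. These are the only inputs to the proofs of Proposition 1 and Theorems 1 and 2. Those proofs therefore identify $E(Y_z\mid S_z=s,S_{1-z},W)$ for almost every $s$. Averaging over the identifiable distribution of $W$ given $U$ gives the PCEs. $\square$
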